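# A Cube-Root Law for Discrete Flow Matching under the Squared Loss

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how accurately one can sample from a Discrete Flow Matching (DFM) model whose velocity has squared Euclidean risk $\epsilon^2$. For a vocabulary of size $M$, Su et al. (2025) bound the total variation error with a factor $\sqrt M$, which they regard as a barrier intrinsic to DFM. We show that this factor is necessary for the masked source and for the usual sampler, but not in general. With the uniform source and $Q$ network calls per coordinate, the minimax error at any fixed clipping time is

$$\Theta\Big(\min\Big\{1,\;M^{1/3}\epsilon+\frac{M\epsilon^2}{Q}\Big\}\Big)$$

for all $Q$ above a constant, whatever the sequence length. The optimal sampler needs no retraining. It reads the diagonal entry of the learned velocity at neighboring states. No product source does better, and at fixed sequence length no source at all improves the exponent $1/3$. The same exponent governs training. On classes of bounded size that contain the true velocity, squared-loss training followed by the best sampler has worst-case error of order $M^{1/3}/\sqrt n$ for the uniform source and $M^{1/2}/\sqrt n$ for the masked source.

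**Keywords:** Discrete Flow Matching, Minimax Lower Bounds, Query Complexity, Vocabulary Size

## 1 Introduction

We give matching upper and lower bounds on the sampling error that a given velocity risk can cause in Discrete Flow Matching (DFM). A DFM model (Campbell et al., 2024; Gat et al., 2024) generates $d$ tokens from a vocabulary of size $M$ by running a continuous-time Markov chain with learned rates. Su et al. (2025) analyze this method when the rates are fitted by least squares. Their statistical guarantees pass through the inequality

$$\mathrm{TV}\;\lesssim\;\sqrt M\,e^{M_u}\sum_{i=1}^d\sqrt{\mathcal R^i},\tag{1.1}$$

where $\mathcal R^i$ is the risk in coordinate $i$ and $M_u$ bounds the learned rates. They describe $\sqrt M$ as a fundamental barrier, and they ask whether polynomial dependence on $M$ reflects real hardness.

Inequality (1.1) concerns one use of the trained network, namely simulating the chain that it defines. Could another sampler get more from the same network? How many calls would it need? Does the source distribution matter? We answer these questions in terms of the total risk $\epsilon^2=\sum_i\mathcal R^i$.

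**Contributions.** For a fixed clipping time, we prove the following.

- **A Cube-Root Error Bound.** For the uniform source, we construct a sampler with $O(Q)$ calls per coordinate and error $O(M^{1/3}\epsilon+M\epsilon^2/Q)$ (Theorem 3.1). It assumes nothing about the target. To reach error $\eta$, it needs total risk of order $\eta^2M^{-2/3}$ and $O(1+\eta M^{1/3})$ calls per coordinate. When the risk is spread evenly over coordinates, (1.1) needs total risk of order $\eta^2/(dM)$.

- **Matching Lower Bounds.** Both terms are necessary for every adaptive sampler and every product source (Theorems 4.1 and 4.2). We also identify three settings in which $\sqrt M$ is unavoidable: a masked source, the usual sampler, and a loss that omits the diagonal entry of the velocity (Theorem 4.3).

- **Sharp Rates for Squared-Loss Training.** Empirical risk minimization itself incurs these losses, even on a class of two exact velocities. Its worst-case error is of order $M^{1/3}/\sqrt n$ for the uniform source and $M^{1/2}/\sqrt n$ for the masked source (Theorems 5.1 and 5.2). A direct test on the same data achieves $1/\sqrt n$.

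**Organization.** Section 2 fixes the model. Section 3 gives the sampler, Section 4 the lower bounds, and Section 5 the statistical rates. Sections 6 and 7 discuss the results. Appendix A covers related work, and Appendices B–F contain the proofs.

**Notation.** We write $[M]=\{1,\dots,M\}$, $e_a$ for a standard basis vector, $v[a]$ for an entry of $v$, and $\|\cdot\|$ for the Euclidean norm. Distributions on $[M]$ are vectors in $\mathbb R^M$. The sequence $x$ without coordinate $i$ is $x^{-i}$. The letters $c,C$ denote positive absolute constants. Throughout,

$$M\ge8,\qquad d\ge2,\qquad T\in[\tfrac12,1),\qquad L:=M^{1/3},\qquad \ell:=1+\log\tfrac1{1-T}.$$

## 2 Preliminaries

**Mixture Paths.** Let $X_0\sim p_0$ (the source) and $X_1\sim P$ (the target) be independent elements of $[M]^d$. Draw independent uniform times $U_1,\dots,U_d\in[0,1]$. Set $X_t^i=X_1^i$ if $U_i\le t$, and $X_t^i=X_0^i$ otherwise. The law $p_t$ of $X_t$ is the mixture path with linear schedule. It is generated by the factorized velocity (Gat et al., 2024)

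$$u^i(x,t)=\frac1{1-t}\,\mathbb E\big[e_{X_1^i}-e_{x^i}\mid X_t=x\big]\in\mathbb R^M .$$

Entry $y\ne x^i$ is the rate at which coordinate $i$ jumps to $y$. We call entry $x^i$ the *diagonal* entry. The integrand vanishes when $U_i\le t$, so

$$p_t(x)\,u^i(x,t)=\mathbb E\big[(e_{X_1^i}-e_{x^i})\mathbf 1\{X_t=x\}\mid U_i>t\big].\tag{2.1}$$

The *uniform source* is uniform on $[M]^d$. The *masked source* is the point mass at $(M,\dots,M)$. Both are *product sources*, meaning that their coordinates are independent.

**Estimators and Risk.** An *estimator* is a measurable field $\hat u$ such that every $e_{x^i}+(1-t)\hat u^i(x,t)$ is a probability vector. This loses no generality, because projecting onto this convex set cannot increase the distance to $u^i$. Where $p_t(x)=0$, we give $u$ any value of this form. As in Su et al. (2025), the risks are

$$\mathcal R^i_P(\hat u)=\int_0^T\mathbb E\,\|\hat u^i(X_t,t)-u^i(X_t,t)\|^2\,dt,\qquad \mathcal R_P(\hat u)=\sum_{i=1}^d\mathcal R_P^i(\hat u).$$

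The norm includes the diagonal entry.

**Samplers.** A *call* submits $(i,x,t)$ with $t\le T$ and receives $\hat u^i(x,t)$. A *sampler* is a randomized algorithm that makes adaptive calls and outputs a sequence. It has *budget* $Q$ if it makes at most $Qd$ calls in expectation on every estimator. Write $\hat P$ for its output law. For $\tau\in[T,1]$, the minimax error is

$$\mathcal E_\tau(\epsilon,Q)=\inf_{\text{samplers of budget }Q}\ \ \sup_{P,\hat u:\ \mathcal R_P(\hat u)\le\epsilon^2}\mathrm{TV}(p_\tau,\hat P).$$

Thus $\tau=T$ asks for the clipped target and $\tau=1$ asks for $P$. Since $\mathrm{TV}(p_T,P)\le d(1-T)$, we have $\mathcal E_1\le\mathcal E_T+d(1-T)$.

The usual sampler, which we call the *plug-in sampler*, runs the chain with velocity $\hat u$ from $p_0$ until time $T$. Thinning a Poisson clock of rate $1/(1-t)$ in each coordinate implements it with budget $\ell$.

## 3 Error Bounds for the Uniform Source

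### 3.1 Two Readings of One Velocity

Fix $i$, $t$ and a context $z=x^{-i}$. Write $u(a)$ and $\hat u(a)$ for the velocities of coordinate $i$ when it holds token $a$. Define

$$q(y)=\Pr(X_1^i=y\mid X_t^{-i}=z),\qquad m(a)=tq(a)+\frac{1-t}M,\qquad F(s)=\frac1{ts+1-t}.$$

For the uniform source, $m$ is the conditional law of $X_t^i$ given $z$. Identity (2.1) gives

$$u(a)=w(a)\,(q-e_a),\qquad w(a):=\frac1{M\,m(a)}=F\big(Mq(a)\big).\tag{3.1}$$

The probability $q(y)$ therefore appears twice: in entry $y$ of $u(a)$ for $a\neq y$, and in the diagonal entry of $u(y)$.

A heuristic calculation explains the exponent. Take $t$ of order one, and perturb tokens of probability $\rho\ge1/M$ by a relative amount $\delta$. Per unit of perturbed mass, the off-diagonal entries incur risk about $\delta^2\rho$, and the diagonal entries about $\delta^2/(M\rho)^2$. The sum is smallest near $\rho=M^{-2/3}$, where it is about $\delta^2M^{-2/3}$. So a sampler should read tokens rarer than $M^{-2/3}$ from the diagonal, and the others from the off-diagonal entries.

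### 3.2 The Sampler

From one call at token $b$, compute

$$\hat w(b)=\frac{1-tM\,\hat u(b)[b]}{tM+1-t},\qquad \hat v(b)=\hat u(b)+\hat w(b)e_b.\tag{3.2}$$

From calls at two independent uniform tokens $b_1,b_2$, which we call *probes*, compute

$$\hat q=\frac{\hat v(b_1)+\hat v(b_2)}{\hat w(b_1)+\hat w(b_2)}.\tag{3.3}$$

Let $\lambda_t=\min\{t^{-2/3},L\}$. We combine the two readings as follows:

$$\tilde w(y)=\begin{cases}F(M\hat q(y))&\text{if }M\hat q(y)\ge L,\\ \hat w(y)&\text{otherwise,}\end{cases}\qquad
\tilde q(y)=\begin{cases}\hat q(y)&\text{if }\max\{M\hat q(y),\lambda_t\}\ge L,\\ \frac1M\min\{2L,F^{-1}(\hat w(y))\}&\text{otherwise.}\end{cases}$$

The last case occurs only for $t>0$, where $F$ is invertible.

**Algorithm 1** (parameter $B\in[1,L]$). Start from a uniform sequence. Give each coordinate an independent Poisson clock on $[0,T]$ of rate $(1+\lambda_t+B)/(1-t)$. When clock $i$ rings at time $t$, let $a$ be the current token of coordinate $i$ and $z$ its context, and do the following.

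1. Draw fresh probes and compute $\hat q$. Set $G(y)=\hat q(y)+(\lambda_t+B)/M$.
2. Draw $y$ from the distribution $G/(1+\lambda_t+B)$.
3. Make calls at $a$ and $y$. Replace $a$ by $y$ with probability
$$(1-t)\,\tilde w(a)\,\min\Big\{1,\frac{\tilde q(y)+\lambda_t/M}{G(y)}\Big\}.$$

Output the state at time $T$.

**Theorem 3.1 (Cube-Root Error Bound).** Let the source be uniform. Algorithm 1 has budget $12\ell B$. For every target $P$ and every estimator with $\mathcal R_P(\hat u)\le\epsilon^2$,

$$\mathrm{TV}(p_T,\hat P)\le20\,M^{1/3}\epsilon+\frac{M\epsilon^2}{B}.$$

Consequently, for every $Q\ge12\ell$,

$$\mathcal E_T(\epsilon,Q)\le21\,M^{1/3}\epsilon+12\ell\,\frac{M\epsilon^2}{Q}.$$

*Proof.* See Appendix B. ∎

**Remark 3.1 (Comparison with (1.1)).** We have $\sum_i\sqrt{\mathcal R^i}\ge\sqrt{\mathcal R}$. So even with $B=1$, our bound is at most a constant times the right side of (1.1) whenever the latter is below one. With $B=M^{1/3}$, it is smaller by a factor of order at least $M^{1/6}$. The gain is of order $\sqrt d\,M^{1/6}$ when the coordinates have equal risks.

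**Remark 3.2 (Clipping).** Taking $T=1-\eta/d$ gives a guarantee for $P$ itself, with extra error $\eta$ and budget $O(B\log(d/\eta))$. If the risk is controlled only on $[t_0,T]$, start the algorithm at $t_0$. The same proof applies, with extra error $\mathrm{TV}(p_0,p_{t_0})\le dt_0$.

**Roadmap.** The results depend on each other as follows.

| Ingredients | Result |
|---|---|
| Stability (Lemma B.1), two probes (Lemma B.2), combined readings (Lemma B.3) | Theorem 3.1 |
| Parity perturbation (Lemma C.1) | Theorem 4.1 |
| Hidden tokens, Theorem 4.1 | Theorem 4.2 |
| Loss moments (Lemma F.1), Theorems 3.1 and 4.3(a) | Theorem 5.1 |
| Lemmas C.1, E.1 and F.1 | Theorem 5.2 |

## 4 Lower Bounds for Discrete Flow Matching

In this section $\tau\in[T,1]$ is arbitrary, so the bounds cover both the clipped and the true target.

### 4.1 Both Terms Are Necessary

**Theorem 4.1 (No Source Beats the Cube Root).** For every source $p_0$ on $[M]^d$,

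$$\mathcal E_\tau(\epsilon,\infty)\ge\frac{\tau^d}{2}\min\Big\{\frac12,\ \frac{M^{1/3}\epsilon}{6d\sqrt\ell}\Big\}.$$

For a product source, the same bound holds with $d$ replaced by $2$.

*Proof.* See Appendix C. ∎

The estimator in this proof is the exact velocity of another distribution. Requiring the network to be self-consistent therefore does not help.

**Theorem 4.2 (Calls versus Accuracy).** For every product source and every $Q\ge1$,

$$\mathcal E_\tau(\epsilon,Q)\ge\frac c{\sqrt\ell}\min\Big\{1,\ M^{1/3}\epsilon+\frac{M\epsilon^2}Q\Big\}.$$

*Proof.* See Appendix D. ∎

For the uniform source and $Q\ge12\ell$, Theorems 3.1 and 4.2 give

$$\boxed{\ \mathcal E_T(\epsilon,Q)\asymp\min\Big\{1,\ M^{1/3}\epsilon+\frac{M\epsilon^2}Q\Big\}\ }$$

with constants that depend only on $\ell$. Up to these constants, the uniform source is optimal among product sources at every such budget and every accuracy.

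### 4.2 Where the Square Root Is Correct

**Theorem 4.3 (Square-Root Regimes).**

(a) For every source, the plug-in sampler satisfies
$$\mathrm{TV}(p_T,\hat P)\le\tfrac12\sqrt M\sum_i\sqrt{\mathcal R^i_P(\hat u)}\le\tfrac12\sqrt{dM\,\mathcal R_P(\hat u)}.$$

(b) For the masked source, $\mathcal E_\tau(\epsilon,\infty)\ge c\min\{1,\sqrt{dM/\ell}\;\epsilon\}$. This holds even for targets that never use the mask.

(c) For the uniform source, the plug-in sampler has worst-case error at least $c\min\{1,\sqrt M\epsilon\}$.

(d) For the uniform source, if the diagonal entry is omitted from the risk, every sampler has worst-case error at least $c\min\{1,\sqrt M\epsilon\}$.

*Proof.* See Appendix E. ∎

Part (a) is (1.1) without the exponential factor and follows from a standard argument. Part (b) shows that, for the masked source and fixed $T$, no sampler improves its dependence on $M$ or $d$.

**Remark 4.1 (The Diagonal Entry).** The diagonal entry is minus the sum of the others, so it may look redundant in the loss. Part (d) shows that this one term accounts for the whole gain from $M^{1/2}$ to $M^{1/3}$.

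## 5 Velocity and Distribution Estimation

Section 4 allows a worst-case estimator. We now show that training produces errors of the same size. The conditional DFM loss of an estimator $f$ at a data point $x_1$ is

$$\mathcal L_f(x_1)=\sum_{i=1}^d\int_0^T\mathbb E\Big[\Big\|\frac{e_{x_1^i}-e_{X_t^i}}{1-t}-f^i(X_t,t)\Big\|^2\ \Big|\ X_1=x_1\Big]dt.$$

Given $n$ independent samples from $P$, let $\hat u_n$ minimize their total loss over a finite class $\mathcal F$ of estimators.

**Theorem 5.1 (Upper Rates).** If $\mathcal F$ contains the velocity of $P$, then

$$\mathbb E\,\mathcal R_P(\hat u_n)\le\epsilon_n^2:=\frac{32\,d\log|\mathcal F|}{(1-T)\,n}.$$

For the uniform source, Algorithm 1 with $B=M^{1/3}$ achieves $\mathbb E\,\mathrm{TV}(p_T,\hat P)\le21M^{1/3}\epsilon_n$. For every source, the plug-in sampler achieves $\frac12\sqrt{dM}\,\epsilon_n$.

**Theorem 5.2 (Lower Rates).** Let $d\ge3$ and $\tau\in[T,1]$. Set $\omega=1/3$ for the uniform source and $\omega=1/2$ for the masked source. For every $n\ge1$, there are two targets $P_\pm$ with the following property. If $\mathcal F$ consists of their two velocities, then every sampler applied to $\hat u_n$ satisfies

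$$\max_{P\in\{P_+,P_-\}}\mathbb E\,\mathrm{TV}(p_\tau,\hat P)\ge c_T\min\Big\{1,\frac{M^\omega}{\sqrt n}\Big\}.$$

Here $c_T>0$ depends only on $T$. The sampler may know $P_\pm$ and make any number of calls.

*Proof.* Both theorems are proved in Appendix F. ∎

**Remark 5.1 (The Loss Causes the Dependence on $M$).** Suppose two candidates are at total variation distance $\Delta$. Choose between them by the empirical frequency of the set $\{P_+>P_-\}$. By Hoeffding's inequality, the expected error is at most $\Delta e^{-n\Delta^2/2}\le n^{-1/2}$. Hence the factor $M^\omega$ comes from information that squared-loss training discards.

## 6 Discussion

Polynomial dependence on $M$ is unavoidable for squared-loss DFM, even with no approximation error and only two hypotheses. For fixed $d$ and $T$, and a small fixed error, the worst-case sample size is of order $M^{2/3}$ with the uniform source and $M$ with the masked source.

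Several limitations remain.

- Our upper and lower bounds differ by a power of $\ell$ as $T\to1$. We have not optimized the numerical constants.
- For sources with dependent coordinates, Theorem 4.1 deteriorates with $d$. Such a source might do better on very long sequences.
- A call evaluates one coordinate's network, matching the coordinatewise networks of Su et al. (2025). If one call returns all $d$ coordinates, Theorems 3.1 and 4.1 still hold. Theorem 4.2 then holds with $Q$ equal to the total number of calls, which leaves a factor $d$ between the two budgets.
- Section 5 treats finite classes and the loss summed over coordinates. It does not determine the rate for a particular Transformer class.

## 7 Conclusion

Under the squared loss, the intrinsic vocabulary factor of DFM with mixture paths is $M^{1/3}$. It is attained with a uniform source, a loss that includes the diagonal, and a sampler that checks its proposals against the diagonal. With $Q$ calls per coordinate, the additional error is of order $M\epsilon^2/Q$, and this cannot be improved.

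**Related Work: Error Bounds for Discrete Flows.** The closest result is (1.1). Wan et al. (2025) control the error through an entropic loss on the off-diagonal rates. Pham et al. (2026) use a combined entropic and squared loss and obtain bounds polynomial in $M$. Liang et al. (2026) prove sharp bounds for particular masked samplers.

Kan et al. (2026) obtain vocabulary-independent bounds for discrete diffusion under score entropy and weighted score matching. For uniform noise of unit rate, the latter loss is $M/2$ times the off-diagonal squared error of the rates. In Euclidean units, that bound therefore again carries $\sqrt{dM}$.

These works analyze given samplers. To our knowledge, the exponent $1/3$ and the optimal trade-off over all samplers are new. Appendix A credits the techniques that we use.

# Appendix

## A Related Work

**Structure of the Uniform Source.** The leave-one-out posterior $q$ goes back to Sun et al. (2023). Gourevitch et al. (2026) give exact conversions between it, the denoiser and the score, and use them in a Gibbs corrector. The ratio $\hat v(b)/\hat w(b)$ is such a conversion. Liu et al. (2025) split the velocity into a noise detector and a denoiser, and our $(1-t)w$ is their detector. Recovering a density from a noise detector is the idea of noise-contrastive estimation (Gutmann and Hyvärinen, 2010). We add the observation that the squared risk controls the two readings at different probability scales, and we combine them optimally.

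**Sampling Tools.** Campbell et al. (2024) and Gat et al. (2024) add flows that preserve the marginals, as our $\lambda_t$ term does. Chen and Ying (2024) simulate discrete diffusions exactly with Poisson clocks. Rejection by a discriminator appears in Azadi et al. (2019), and truncated rejection sampling is analyzed by Block and Polyanskiy (2023). Lemma B.1 is a variant of Hellinger bounds for stochastic processes (Jacod and Shiryaev, 2003; Foster et al., 2021), and we prove it directly.

**Lower Bounds.** Xun and Price (2026) and Chen and Wang (2026) prove query lower bounds with approximate oracles that usually return an uninformative answer. Appendix D uses this general strategy. Their bounds concern dimension, while ours concerns vocabulary size and risk. Cho and Wu (2026) study minimax estimation under score entropy. The risk bound in Theorem 5.1 is the standard fast-rate argument for finite classes.

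## B Proof of Theorem 3.1

**Organization.** Lemma B.1 converts errors in rates into total variation. Lemmas B.2 and B.3 control the quantities that the algorithm computes. Section B.3 combines them.

### B.1 Preliminaries

**Lemma B.1 (Stability).** Let $\alpha_t,\beta_t,\gamma_t$ be bounded measurable jump rates on a finite set, with $\beta\le\alpha$. Here $\alpha_t(x,y)$ is the rate from $x$ to $y\ne x$. Let $p_t$ and $\hat p_t$ be the marginals of the chains with rates $\alpha$ and $\gamma$, started from the same strictly positive law. Put

$$K=\int_0^T\sum_{x\ne y}p_t(x)\,(\alpha_t-\beta_t)(x,y)\,dt,\qquad H=\int_0^T\sum_{x\ne y}p_t(x)\big(\sqrt{\beta_t}-\sqrt{\gamma_t}\big)^2(x,y)\,dt.$$

Then $\mathrm{TV}(p_T,\hat p_T)\le K+2\sqrt H$.

*Proof.* Let $\kappa_t(x)=\sum_{y\neq x}(\alpha_t-\beta_t)(x,y)$. Let $f_t$ and $g_t$ be the subprobability marginals of the chains with rates $\beta$ and $\gamma$, both started from the given law and killed at rate $\kappa$. Both are strictly positive.

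Clearly $g\le\hat p$. Also $f\le p$, because $f$ describes the $\alpha$-chain killed at its first jump from the part $\alpha-\beta$. Hence

$$\sum_x(p_T-f_T)(x)=\int_0^T\sum_x\kappa_t(x)f_t(x)\,dt\le K.$$

Consider $\Phi(t)=\sum_x(\sqrt{f_x}-\sqrt{g_x})_+^2$, where $f_x=f_t(x)$ and $g_x=g_t(x)$. Set $c_x=\min\{1,\sqrt{g_x/f_x}\}$. Each summand is continuously differentiable in $(f_x,g_x)$, with partial derivatives $1-c_x$ and $1-1/c_x$.

Killing contributes $-\kappa(x)(\sqrt{f_x}-\sqrt{g_x})_+^2\le0$ to $\Phi'$. The jump $x\to y$ contributes

$$(c_x-c_y)\beta f_x+(1/c_x-1/c_y)\gamma g_x.$$

Replacing $g_x$ by $c_x^2f_x$ does not decrease this expression. Indeed, the two are equal if $c_x<1$. If $c_x=1$, then $g_x\ge f_x$ and the coefficient of $g_x$ is nonpositive. By the AM–GM inequality, the contribution is therefore at most

$$f_x\big[c_x(\beta+\gamma)-c_y\beta-c_x^2\gamma/c_y\big]\le c_xf_x(\sqrt\beta-\sqrt\gamma)^2\le p_t(x)(\sqrt\beta-\sqrt\gamma)^2.$$

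Since $\Phi(0)=0$, we get $\Phi(T)\le H$. Finally, at time $T$,

$$\mathrm{TV}(p,\hat p)=\sum(p-\hat p)_+\le\sum(p-f)+\sum2\sqrt f\,(\sqrt f-\sqrt g)_+\le K+2\sqrt H,$$

where the last step is the Cauchy–Schwarz inequality. ∎

### B.2 Auxiliary Lemmas

Fix $(i,z,t)$. Define $\Delta(b)=\|\hat u(b)-u(b)\|$ and the local risk $r=\sum_bm(b)\Delta(b)^2$. Then

$$\mathcal R_P(\hat u)=\sum_i\int_0^T\sum_z\Pr(X_t^{-i}=z)\,r(i,z,t)\,dt.\tag{B.1}$$

In the rest of this appendix, $\mathbb E$ averages over the probes.

**Lemma B.2 (Two Probes Suffice).** We have $0<\hat w\le1/(1-t)$, and $\hat q$ is a probability vector. Moreover,

$$\sum_ym(y)\big(\hat w(y)-w(y)\big)^2\le r,\qquad \mathbb E\|\hat q-q\|^2\le4r.$$

*Proof.* Let $g=-\hat u(b)[b]\in[0,1/(1-t)]$. The bounds on $\hat w$ follow from (3.2). Also

$$\hat v(b)[b]=\frac{1-(1-t)g}{tM+1-t}\ge0.$$

Thus $\hat v(b)$ is nonnegative with sum $\hat w(b)$, and $\hat q$ is a probability vector.

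By (3.1), $-u(b)[b]=w(b)(1-q(b))$ and $tMq(b)w(b)=1-(1-t)w(b)$. So (3.2) applied to the true velocity returns $w(b)$ and $w(b)q$. It follows that

$$\hat w(b)-w(b)=-\theta\,(\hat u(b)-u(b))[b],\qquad\theta=\frac{tM}{tM+1-t}\in[0,1].$$

Furthermore, $\hat v(b)-w(b)q$ equals $\hat u(b)-u(b)$ with entry $b$ multiplied by $1-\theta$. Hence

$$|\hat w(b)-w(b)|\le\Delta(b),\qquad\|\hat v(b)-w(b)q\|\le\Delta(b).$$

This gives the first inequality of the lemma.

Use subscripts $1,2$ for the two probes. By (3.3),

$$(w_1+w_2)(\hat q-q)=\sum_{j=1}^2\big[(\hat v_j-w_jq)-(\hat w_j-w_j)\hat q\big].$$

Since $\|\hat q\|\le1$,

$$\|\hat q-q\|^2\le\frac{4(\Delta_1+\Delta_2)^2}{(w_1+w_2)^2}\le\frac{2(\Delta_1^2+\Delta_2^2)}{w_1w_2}.$$

Because $1/w=Mm$, a uniform probe has $\mathbb E[1/w_j]=1$ and $\mathbb E[\Delta_j^2/w_j]=r$. Independence of the probes gives the second inequality. ∎

**Lemma B.3 (Combining the Readings).** Let $h=q+\lambda_t/M$ and $\tilde h=\tilde q+\lambda_t/M$. Then

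$$\mathbb E\sum_ym(y)\Big(\sqrt{w(y)}-\sqrt{\tilde w(y)}\Big)^2\le6Lr,\qquad \mathbb E\sum_y\Big(\sqrt{h(y)}-\sqrt{\tilde h(y)}\Big)^2\le28L^2r.$$

*Proof.* Fix the probes and a token $y$, and drop the argument $y$. Put $s=Mq$, $\hat s=M\hat q$, $\tilde s=M\tilde q$, $\lambda=\lambda_t$ and $\mu=1/w=ts+1-t$. We show that

$$\frac{(\sqrt w-\sqrt{\tilde w})^2}w\le\frac{(\hat s-s)^2}{L^2}+2L\,\frac{(\hat w-w)^2}w,\tag{B.2}$$

$$\big(\sqrt{s+\lambda}-\sqrt{\tilde s+\lambda}\big)^2\le\frac{2(\hat s-s)^2}L+20L^2\,\frac{(\hat w-w)^2}w.\tag{B.3}$$

To deduce the lemma, divide both by $M=L^3$, use $m=1/(Mw)$, and sum over $y$. Lemma B.2 then bounds the two expectations by $(4+2)Lr$ and $(8+20)L^2r$.

We repeatedly use $(\sqrt A-\sqrt{A'})^2\le(A-A')^2/\max\{A,A'\}\le|A-A'|$.

**Step 1: Proof of (B.2).**

*Case $\hat s\ge L$.* Put $\hat\mu=t\hat s+1-t\ge tL$. The left side equals
$$\frac{(\sqrt{\hat\mu}-\sqrt\mu)^2}{\hat\mu}\le\frac{t^2(\hat s-s)^2}{\hat\mu^2}\le\frac{(\hat s-s)^2}{L^2}.$$

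*Case $\hat s<L$ and $s\le2L$.* Here $\tilde w=\hat w$ and $1/w\le2L$. The left side is at most $(\hat w-w)^2/w^2\le2L(\hat w-w)^2/w$.

*Case $\hat s<L$ and $s>2L$.* Here $\tilde w=\hat w$, $1/w\le s$ and $s-\hat s\ge s/2$. The left side is at most
$$\frac{|\hat w-w|}w\le\frac L2\,\frac{(\hat w-w)^2}w+\frac1{2Lw}.$$
The last term is at most $s/(2L)\le s^2/(4L^2)\le(\hat s-s)^2/L^2$.

**Step 2: Proof of (B.3).** If $\max\{\hat s,\lambda\}\ge L$, then $\tilde s=\hat s$, and the left side is at most $(\hat s-s)^2/L$.

Otherwise $\hat s<L$, $\lambda=t^{-2/3}<L$, and $\tilde s\in[0,2L]$. There are two cases.

*Case $s>2L$.* The left side is at most $s\le s^2/(2L)\le2(\hat s-s)^2/L$.

*Case $s\le2L$.* We have $F(\tilde s)=\max\{\hat w,F(2L)\}$ and $w\ge F(2L)$, so $|F(\tilde s)-w|\le|\hat w-w|$. With $\tilde\mu=t\tilde s+1-t$, this gives

$$|s-\tilde s|\le\frac{\mu\tilde\mu}{t}\,|\hat w-w|.$$

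Let $\sigma=\max\{s,\tilde s\}\le2L$. Then $\mu\tilde\mu^2\le(t\sigma+1)^3\le4(t^3\sigma^3+1)$. The left side of (B.3) is at most

$$\frac{(s-\tilde s)^2}{\sigma+\lambda}\le\frac{\mu\tilde\mu^2}{t^2(\sigma+\lambda)}\cdot\frac{(\hat w-w)^2}w\le4\Big(t\sigma^2+\frac1{t^2\lambda}\Big)\frac{(\hat w-w)^2}w.$$

Finally, $t\sigma^2\le4L^2$ and $1/(t^2\lambda)=\lambda^2\le L^2$. ∎

### B.3 Main Proof of Theorem 3.1

**Step 1: Validity and Budget.** By Lemma B.2, $G$ has total mass $1+\lambda_t+B$, and $\tilde w\le1/(1-t)$. So the algorithm is well defined. Each ring uses four calls. Since $t^{-2/3}/(1-t)\le t^{-2/3}+1/(1-t)$, the expected number of rings per coordinate is at most

$$3+(2+B)\log\tfrac1{1-T}\le3B\ell.$$

**Step 2: Three Chains.** For a jump from $a$ to $y\ne a$ in context $(i,z,t)$, define

$$\alpha=w(a)h(y),\qquad\beta=\mathbb E\big[w(a)\,(h\wedge G)(y)\big],\qquad\gamma=\mathbb E\big[\tilde w(a)\,(\tilde h\wedge G)(y)\big],$$

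where $\wedge$ denotes the minimum. Algorithm 1 is the Markov chain with rates $\gamma$.

The rates $\alpha$ exceed the true rates (3.1) by $w(a)\lambda_t/M$. The extra probability flux is

$$\Pr(X_t^{-i}=z)\,m(a)w(a)\frac{\lambda_t}M=\Pr(X_t^{-i}=z)\frac{\lambda_t}{M^2}.$$

This is symmetric in $a$ and $y$, so it cancels in the Kolmogorov equation. Hence $\alpha$ also generates $p_t$, and Lemma B.1 applies. Below we include the nonnegative terms with $y=a$ in the sums, and we use $\sum_am(a)w(a)=1$.

**Step 3: The Term $K$.** For $b>0$, we have $(x-b)_+\le x^2/(4b)$. With Lemma B.2, this gives

$$\sum_{a,y}m(a)(\alpha-\beta)=\mathbb E\sum_y\Big(q(y)-\hat q(y)-\frac BM\Big)_+\le\frac M{4B}\,\mathbb E\|q-\hat q\|^2\le\frac{Mr}B.$$

By (B.1), $K\le M\epsilon^2/B$.

**Step 4: The Term $H$.** The function $(\sqrt\beta-\sqrt\gamma)^2$ is jointly convex, so we may take the probe average outside. For fixed probes,

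$$\sqrt{w(h\wedge G)}-\sqrt{\tilde w(\tilde h\wedge G)}=\sqrt w\Big(\sqrt{h\wedge G}-\sqrt{\tilde h\wedge G}\Big)+\big(\sqrt w-\sqrt{\tilde w}\big)\sqrt{\tilde h\wedge G}.$$

Truncation at $G$ does not increase the difference of square roots, and $\sum_yG(y)\le3L$. By Lemma B.3,

$$\sum_{a,y}m(a)(\sqrt\beta-\sqrt\gamma)^2\le2\cdot28L^2r+2\cdot3L\cdot6Lr=92L^2r.$$

So $H\le92L^2\epsilon^2$. Since $2\sqrt{92}<20$, Lemma B.1 gives the first claim.

**Step 5: Choice of $B$.** Take $B=\min\{L,Q/(12\ell)\}$. If $B=Q/(12\ell)$, the second claim is immediate. If $B=L$, the error is at most $\min\{1,20L\epsilon+L^2\epsilon^2\}\le21L\epsilon$. ∎

## C Proof of Theorem 4.1

**Organization.** We perturb a target supported on about $M^{2/3}$ tokens per coordinate. The perturbation is a parity, so it changes no proper marginal.

### C.1 Auxiliary Lemma

**Lemma C.1 (Parity Perturbation).** Let $D\ge2$ and let $p_0$ be any source on $[M]^D$. There are targets $P_\theta$ for $|\theta|\le\frac12$, with paths $p^\theta_t$ and velocities $u_\theta$, such that

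$$\tfrac12p_t^0\le p_t^\theta\le\tfrac32p_t^0,\qquad\mathrm{TV}(p_\tau^\theta,p_\tau^{-\theta})=|\theta|\tau^D,\qquad\mathcal R_{P_\theta}(u_0)\le36D^2\ell\,\theta^2M^{-2/3}.$$

*Proof.* **Step 1: Construction.** Let $k$ be the largest even integer at most $M^{2/3}$. Then $M^{2/3}/2\le k\le M/2$. Let $\pi_i$ be the law of $X_0^i$. At least $M/2$ tokens satisfy $\pi_i(a)\le2/M$. Choose a uniformly random $k$-subset $A_i$ of these tokens, independently for each $i$.

Each token lies in $A_i$ with probability at most $2k/M$. By averaging, we can fix a choice with

$$\sum_{i\ne j}\Pr(X_0^i\in A_i,\ X_0^j\in A_j)\le4D(D-1)k^2/M^2.\tag{C.1}$$

Let $\sigma_i\in\mathbb R^M$ equal $+1$ on half of $A_i$, $-1$ on the other half, and $0$ elsewhere. Put $A=\prod_iA_i$, $\chi(x)=\prod_j\sigma_j(x^j)$ and $\chi_{-i}(x)=\prod_{j\ne i}\sigma_j(x^j)$. Define

$$P_\theta=k^{-D}(\mathbf 1_A+\theta\chi).$$

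The proper marginals of $P_\theta$ do not depend on $\theta$. Therefore

$$p_t^\theta=p_t^0+\theta\,t^Dk^{-D}\chi.\tag{C.2}$$

Since $p_t^0\ge t^Dk^{-D}$ on $A$, the first two claims follow.

**Step 2: The Velocities.** Fix $i$ and $t\in(0,T]$, and consider states with $p_t^0(x)>0$. Under $P_0$, write

$$\Pr(X_t=x\mid U_i>t)=g_1(x)+g_2(x).$$

Here $g_1$ is the contribution of the event that $U_j\le t$ for all $j\ne i$, and $g_2$ is the rest. Then

$$g_1(x)=t^{D-1}k^{-(D-1)}\pi_i(x^i)\,|\chi_{-i}(x)|,\qquad p_t^0\ge(1-t)(g_1+g_2).$$

Under $P_0$ the target coordinates are independent, so (2.1) gives

$$u_0^i=\frac{g_1+g_2}{p_t^0}\Big(\frac{\mathbf 1_{A_i}}k-e_{x^i}\Big).$$

In particular, $\|u_0^i\|\le(g_1+g_2)/p_t^0$ on $A$.

The right side of (2.1) depends on $\theta$ only through the event defining $g_1$. Using $\sum_y\sigma_i(y)=0$, we obtain

$$p_t^\theta u_\theta^i=p_t^0u_0^i+\theta\,t^{D-1}k^{-D}\pi_i(x^i)\chi_{-i}(x)\,\sigma_i.$$

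Subtract $p_t^\theta u_0^i$. Then (C.2), $\|\sigma_i\|^2=k$ and $p_t^\theta\ge p_t^0/2$ give

$$p_t^\theta\|u_\theta^i-u_0^i\|^2\le4\theta^2\Big[\underbrace{\frac{g_1^2}{k\,p_t^0}}_{\rm(I)}+\underbrace{\mathbf 1_A\frac{t^{2D}k^{-2D}\|u_0^i\|^2}{p_t^0}}_{\rm(II)}\Big].$$

**Step 3: Summation.** Since $\sum_xg_1\le1$, we have $\sum_x{\rm(I)}\le1/(k(1-t))$.

On $A$ we have $g_1/p_t^0\le2k/(Mt)$ and $g_2/p_t^0\le1/(1-t)$. Hence, on $A$,

$${\rm(II)}\le2t^Dk^{-D}\Big[\Big(\frac{g_1}{p_t^0}\Big)^2+\Big(\frac{g_2}{p_t^0}\Big)^2\Big]\le8k^{-D}\frac{k^2}{M^2}+\frac{2g_2}{1-t}.$$

The last step uses $D\ge2$. A union bound gives

$$\sum_{x\in A}g_2(x)\le(1-t)\sum_{j\ne i}\Pr(X_0^i\in A_i,\ X_0^j\in A_j).$$

Sum over $x$ and $i$, apply (C.1), and integrate in $t$:

$$\mathcal R_{P_\theta}(u_0)\le4\theta^2\Big(\frac{D\ell}k+\frac{8D^2k^2}{M^2}\Big)\le36D^2\ell\,\theta^2M^{-2/3}.\qquad∎$$

### C.2 Main Proof of Theorem 4.1

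Take $D=d$ and $\delta=\min\{\frac12,M^{1/3}\epsilon/(6D\sqrt\ell)\}$. The estimator $u_0$ has risk at most $\epsilon^2$ for both $P_\delta$ and $P_{-\delta}$. A sampler's output law on $u_0$ is at distance at least $\delta\tau^D/2$ from one of $p_\tau^{\pm\delta}$.

For a product source, apply Lemma C.1 to the first $D=2$ coordinates. Set all other target coordinates to token $1$, and use their exact velocities in the estimator. The two blocks of $X_t$ are independent, so the risks and distances are unchanged. ∎

## D Proof of Theorem 4.2

**Organization.** We add mass to a random set of tokens and build an accurate estimator that reveals nothing about the set until a call hits it.

**Step 1: Hidden Tokens.** Let $p_0=\bigotimes_i\pi_i$, and set

$$s=\frac{32Q}M,\qquad k=\Big\lfloor\min\Big\{\frac1{2s},\frac{\epsilon^2}{192s^2}\Big\}\Big\rfloor.$$

Suppose first that $k\ge1$. Let $J$ be a uniformly random $k$-subset of $[d]\times[M]$, and put $J_i=\{a:(i,a)\in J\}$. Define

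$$\mu_i=s|J_i|\le\tfrac12,\qquad\rho_i=(1-\mu_i)\pi_i+s\mathbf 1_{J_i},\qquad P_J=\bigotimes_i\rho_i.$$

At a state of positive probability with $x^i=a\notin J_i$, identity (2.1) gives

$$u^i(x,t)=\frac{\pi_i(a)(\rho_i-e_a)}{t\rho_i(a)+(1-t)\pi_i(a)}=\frac{\rho_i-e_a}{1-t\mu_i}.$$

Let $\bar\rho_i=\mathbb E\rho_i$ and $\bar\mu=\mathbb E\mu_i=ks/d$. Define

$$\bar u^i(x,t)=\frac{\bar\rho_i-e_{x^i}}{1-t\bar\mu}.$$

This field does not depend on $J$. It is an estimator because $1-t\le1-t\bar\mu$. Let $\hat u_J^i(x,t)$ equal the true velocity when $x^i\in J_i$, and $\bar u^i(x,t)$ otherwise.

**Step 2: The Risk.** The variance of a hypergeometric variable is at most its mean, so $\mathbb E(\mu_i-\bar\mu)^2\le ks^2/d$. Also

$$\rho_i-\bar\rho_i=-(\mu_i-\bar\mu)\pi_i+s(\mathbf 1_{J_i}-\mathbb E\mathbf 1_{J_i}),$$

which gives $\mathbb E\|\rho_i-\bar\rho_i\|^2\le4ks^2/d$.

The denominators $1-t\mu_i$ and $1-t\bar\mu$ are at least $\frac12$. So at every state of positive probability,

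$$\|\hat u_J^i-u^i\|^2\le\big(4\sqrt2\,|\mu_i-\bar\mu|+2\|\rho_i-\bar\rho_i\|\big)^2\le64(\mu_i-\bar\mu)^2+8\|\rho_i-\bar\rho_i\|^2.$$

Thus $\mathbb E\,\mathcal R_{P_J}(\hat u_J)\le96ks^2\le\epsilon^2/2$. By Markov's inequality, at least half of the sets $J$ have risk at most $\epsilon^2$.

**Step 3: The Sampler Rarely Finds $J$.** Let $W_J=\{x:x^i\in J_i\text{ for some }i\}$. Since $\tau\ge\frac12$ and $ks\le\frac12$, the path of $P_J$ satisfies

$$p_\tau(W_J)\ge1-\prod_i(1-\tau\mu_i)\ge1-e^{-ks/2}\ge ks/4.$$

Run a sampler of budget $Q$ on $\hat u_J$ and on $\bar u$ with the same randomness. The two runs agree unless the run on $\bar u$ makes a call $(i,x,t)$ with $x^i\in J_i$.

The run on $\bar u$ is independent of $J$. So each of its calls, and each of its $d$ output tokens, hits $J$ with probability $k/(dM)$. The output law $\hat P_J$ on $\hat u_J$ therefore satisfies

$$\mathbb E\,\hat P_J(W_J)\le(Qd+d)\frac k{dM}\le\frac{ks}{16}.$$

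Some $J$ thus has both risk at most $\epsilon^2$ and $\hat P_J(W_J)\le ks/8$. For this $J$,

$$\mathrm{TV}(p_\tau,\hat P_J)\ge\frac{ks}8\ge\frac1{16}\min\Big\{\frac12,\frac{M\epsilon^2}{6144\,Q}\Big\}.$$

Taking the larger of this bound and Theorem 4.1 proves the claim when $k\ge1$.

**Step 4: The Case $k=0$.** Now either $Q>M/64$ or $\epsilon<444\,Q/M$. In both cases $\min\{1,M\epsilon^2/Q\}\le444\,\epsilon$. So Theorem 4.1 alone gives the claim. ∎

## E Proof of Theorem 4.3

### E.1 Auxiliary Lemma

**Lemma E.1 (A Masked Pair).** Consider the masked source on $[M]^D$, and let $0<\mu\le1/D$. There are targets $P_\pm$ that avoid the mask, with velocities $u_\pm$, such that

$$\mathcal R_{P_\pm}(u_\mp)\le8D\ell\mu^2/M,\qquad\mathrm{TV}(p_\tau^+,p_\tau^-)\ge D\mu/4.$$

*Proof.* Take disjoint sets $A_\pm\subset\{2,\dots,M-1\}$, each of size $\lfloor(M-2)/2\rfloor\ge M/4$. Put $\rho_\pm=(1-\mu)e_1+\mu\,\mathrm{Unif}(A_\pm)$ and $P_\pm=\rho_\pm^{\otimes D}$.

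The velocity is $(\rho_\pm-e_M)/(1-t)$ at a masked coordinate and zero elsewhere. A coordinate is masked with probability $1-t$, and $\|\rho_+-\rho_-\|^2\le8\mu^2/M$. This gives the risk bound.

The event that some coordinate lies in $A_+$ has probability zero under $p_\tau^-$. Under $p_\tau^+$, it has probability $1-(1-\tau\mu)^D\ge D\mu/4$. ∎

### E.2 Main Proof of Theorem 4.3

**(a)** Let $\mathsf U_t$ and $\hat{\mathsf U}_t$ be the true and estimated rate matrices. Let $\hat{\mathsf P}_{t,T}$ be the transition matrix of the estimated chain. Differentiating $\hat{\mathsf P}_{t,T}\,p_t$ in $t$ gives the identity used by Su et al. (2025):

$$\hat P-p_T=\int_0^T\hat{\mathsf P}_{t,T}(\hat{\mathsf U}_t-\mathsf U_t)p_t\,dt.$$

Stochastic matrices do not increase the $1$-norm. So

$$2\,\mathrm{TV}(p_T,\hat P)\le\sum_i\int_0^T\mathbb E\|\hat u^i-u^i\|_1\,dt,$$

and the Cauchy–Schwarz inequality gives the claim.

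**(b)** Apply Lemma E.1 with $D=d$ and $\mu=\min\{1/d,\ \epsilon\sqrt{M/(8d\ell)}\}$. The estimator $u_+$ has risk at most $\epsilon^2$ for both targets. Every sampler therefore has error at least $d\mu/8$ on one of them.

For (c) and (d), fix $\sigma\in\{0,\pm1\}^M$ with sum zero and at most one zero entry. Put $\pi_\theta=(1+\theta\sigma)/M$. The uniform target has velocity $\pi_0-e_{x^i}$.

**(c)** Let $P$ be uniform and $\delta=\min\{\frac12,\sqrt M\epsilon\}$. Take $\hat u^1=\pi_\delta-e_{x^1}$, and keep the other coordinates exact. The risk is at most $\delta^2/M$. The first output coordinate has law $e^{-T}\pi_0+(1-e^{-T})\pi_\delta$, which is at distance at least $c\delta$ from $\pi_0$.

**(d)** Let $\delta=\min\{\frac12,\sqrt M\epsilon/4\}$ and $P_\pm=\pi_{\pm\delta}\otimes\pi_0^{\otimes(d-1)}$. By (3.1), the first coordinate jumps from $a$ to $y$ at rate

$$\frac{1\pm\delta\sigma(y)}{M(1\pm t\delta\sigma(a))}.$$

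This differs from $1/M$ by at most $4\delta/M$. So the velocity of the uniform target has off-diagonal risk at most $16\delta^2/M\le\epsilon^2$ for both $P_\pm$. Since $\mathrm{TV}(p_\tau^+,p_\tau^-)\ge7\tau\delta/8$, every sampler has error at least $c\delta$ on one of them. ∎

## F Proofs of Theorems 5.1 and 5.2

**Organization.** Lemma F.1 bounds two moments of the excess loss and yields the upper rates. For the lower rates, we add a nearly fair coin whose sampling noise decides the outcome of training.

### F.1 Auxiliary Lemma

**Lemma F.1 (Moments of the Excess Loss).** Let $u$ be the velocity of $P$, and put $V=d/(1-T)$. For an estimator $f$, let $W_f=\mathcal L_f(X_1)-\mathcal L_u(X_1)$. Then

$$|W_f|\le2V,\qquad\mathbb EW_f=\mathcal R_P(f),\qquad\mathbb EW_f^2\le8V\,\mathcal R_P(f).$$

*Proof.* Each residual in the loss is a difference of two probability vectors divided by $1-t$. Its norm is therefore at most $\sqrt2/(1-t)$. Since $d\int_0^T(1-t)^{-2}dt\le V$, the first claim follows.

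The second claim holds because $u^i$ is the conditional mean of the regression target given $X_t$.

For the third, the bound on the residuals gives

$$|W_f|\le\sum_i\int_0^T\frac{2\sqrt2}{1-t}\,\mathbb E\big[\|f^i-u^i\|\mid X_1\big]\,dt.$$

Apply the Cauchy–Schwarz inequality and take expectations. ∎

### F.2 Main Proof of Theorem 5.1

Let $\eta=1/(16V)$. We use $e^x\le1+x+x^2$ for $|x|\le1$. By Lemma F.1,

$$\mathbb Ee^{-\eta W_f}\le1-\eta\mathcal R_P(f)+8V\eta^2\mathcal R_P(f)\le e^{-\eta\mathcal R_P(f)/2}.$$

Let $W_{f,j}$ be the excess loss on sample $j$. The minimizer $\hat u_n$ has $\sum_jW_{\hat u_n,j}\le0$. Therefore

$$\mathbb E\,e^{\eta n\mathcal R_P(\hat u_n)/2}\le\sum_{f\in\mathcal F}\mathbb E\exp\Big(\frac{\eta n\mathcal R_P(f)}2-\eta\sum_jW_{f,j}\Big)\le|\mathcal F|.$$

Jensen's inequality gives $\mathbb E\,\mathcal R_P(\hat u_n)\le32V\log|\mathcal F|/n$. The two sampling bounds follow from Step 5 of Section B.3, Theorem 4.3(a), and Jensen's inequality again. ∎

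### F.3 Main Proof of Theorem 5.2

**Step 1: The Targets.** Let $\delta\in(0,\frac12]$. On coordinates $1,2$, use the following pair with $D=2$:

- for the uniform source, the pair $P_{\pm\delta}$ of Lemma C.1;
- for the masked source, the pair of Lemma E.1 with $\mu=\delta$.

In both cases, the two laws at time $\tau$ are at distance at least $\delta/4$. Moreover, on this block, each velocity has risk at most

$$\zeta:=C\ell\,\delta^2M^{-2\omega}$$

for the other target. In the masked case this is Lemma E.1. In the uniform case, $p_t^\delta\le3p_t^{-\delta}$ gives

$$\mathcal R_{P_\delta}(u_{-\delta})\le2\mathcal R_{P_\delta}(u_0)+6\mathcal R_{P_{-\delta}}(u_0)\le\zeta,$$

and likewise with the signs reversed.

Independently, give coordinate $3$ the law

$$\nu_\pm=(\tfrac12\pm\xi)e_1+(\tfrac12\mp\xi)e_2,\qquad\xi=\frac1{50\sqrt n}.$$

Set all remaining coordinates to token $1$. Call the resulting targets $P_\pm$ and their velocities $u_\pm$. The blocks of $X_t$ are independent, so the loss difference splits:

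$$\mathcal L_{u_+}(x)-\mathcal L_{u_-}(x)=Z(x^1,x^2)+Y(x^3).$$

**Step 2: The Coin.** Exchanging tokens $1$ and $2$ preserves the source and exchanges $\nu_+$ with $\nu_-$. So $Y(2)=-Y(1)=:y_0$. Under $P_-$, the mean of $Y$ is $2\xi y_0$, and it equals the coordinate risk $\mathcal R^3_{P_-}(u_+)$.

With probability at least $\frac34(1-t)$, the token $X_t^3$ lies outside $\{1,2\}$. There the two velocities differ by $(\nu_+-\nu_-)/(1-t)$. Since $\|\nu_+-\nu_-\|^2=8\xi^2$, we get $2\xi y_0\ge6\xi^2\log2$. Hence $y_0\ge\xi$.

The sum of $Y$ over the data is $y_0S$, where $S$ is a sum of $n$ independent signs. For fair signs, $\mathbb ES^4\le3n^2$. The Paley–Zygmund inequality and symmetry then give $\Pr(S\le-\sqrt n/2)\ge3/32$.

By Pinsker's inequality, the bias under either target changes this probability by at most $\xi\sqrt{2n}<1/32$. So under both targets,

$$\Pr\big(y_0S\le-\tfrac1{100}\big)\ge\tfrac1{16}.$$

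**Step 3: The First Block.** Apply Lemma F.1 to coordinates $1,2$. Under either target, $|\mathbb EZ|\le\zeta$ and $\mathbb EZ^2\le16\zeta/(1-T)$. Hence

$$\mathbb E\Big|\sum_{j=1}^nZ_j\Big|\le n\zeta+4\sqrt{\frac{n\zeta}{1-T}}.$$

Take $\delta=c_T'\min\{1,M^\omega/\sqrt n\}$, where $c_T'\le\frac12$ is small enough that the right side is at most $1/3200$. By Markov's inequality, $|\sum_jZ_j|<1/100$ with probability at least $31/32$.

**Step 4: Conclusion.** By Steps 2 and 3, training selects $u_+$ with probability at least $1/32$ under both targets. The sampler's output law on $u_+$ is at distance at least $\delta/8$ from one of $p_\tau^\pm$. For that target, the expected error is at least $\delta/256$. ∎
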